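# A GSOR-Type Method with the Optimal Convergence Factor for Double Saddle-Point Problems with a Convex Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block three-by-three saddle-point problems whose third equation contains the subdifferential of a convex function. They include linear double saddle-point systems and smooth strongly convex minimization under linear equality constraints. Given spectral bounds on the blocks, we determine the best worst-case asymptotic convergence factor, in unrestricted dimension, of deterministic methods whose sweeps use one nonlinear block solve and $d$ pairs of products with the constraint matrix $B$ and its transpose. We do so for every $d$, and for both simultaneous and successive updates of the two multipliers. A three-parameter modification of the generalized successive overrelaxation (GSOR) method attains the factor. For example, if the objective has condition number $\kappa\ge4$ and $BB^T$ has condition number $\chi$, the optimal factor for one pair of products followed by one gradient is
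$$\max\Big\{1-\frac1{\sqrt\kappa},\ \frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1}\Big\}.$$

**Key words.** iterative methods, double saddle-point systems, successive overrelaxation, optimal parameters, lower complexity bounds

**AMS subject classifications.** 65F10, 65K05, 90C25, 90C60

## 1. Introduction

This paper concerns the system
$$Ax+B^Ty+C^Tz=f,\qquad Bx=g,\qquad Cx-Dz\in\partial\psi(z),\tag{1.1}$$
in which $A$ and $D$ are symmetric positive definite (SPD) and $\psi$ is a closed proper convex function. We are given an SPD matrix $P$ and numbers $\chi\ge1$ and $\nu>0$ such that
$$P\preceq BA^{-1}B^T\preceq\chi P,\qquad CA^{-1}C^T\preceq\nu D,\tag{1.2}$$
and we put $\kappa=1+\nu$. A solve with the third block means an evaluation of
$$\nabla\Psi(\xi)=(D+\partial\psi)^{-1}\xi,\qquad \Psi(\xi)=\max_z\{\xi^Tz-\tfrac12z^TDz-\psi(z)\}.$$
Eliminating $z$ leaves a strongly convex program with full-rank constraints, so (1.1) has a unique solution $w_\star=(x_\star,y_\star,z_\star)$.

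When $\psi$ is linear, (1.1) is the double saddle-point system of [2, 5]. Other choices of $\psi$ describe nonlinear constitutive laws or convex constraints on $z$. The class also contains
$$\text{minimize }\phi(x)\quad\text{subject to}\quad Bx=g,\tag{1.3}$$
where $\phi$ is $1$-strongly convex, $\nabla\phi$ is $\kappa$-Lipschitz, and $I\preceq BB^T\preceq\chi I$. To see this, let $A$, $D$, $P$ be identities, $C=\sqrt\nu I$, $f=0$, and $\Psi(\sqrt\nu x)=\phi(x)-\frac12\|x\|^2$. This $\Psi$ is convex with a $1$-Lipschitz gradient, so $\psi=\Psi^*-\frac12\|\cdot\|^2$ is convex.

Bai, Parlett, and Wang [1] introduced GSOR for linear systems with two blocks and found its optimal parameters. Huang, Dai, Orban, and Saunders [5] extended it to linear systems with three blocks. Their method solves once with each of $A$, $P$, and $D$ per sweep. They proved sufficient conditions for convergence and left the choice of the three parameters open. We ask how fast any method built from such sweeps can be, and we allow the third block to be nonlinear.

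Without constraints, the answer for (1.3) is $1-1/\sqrt\kappa$ per gradient. The triple momentum method of Van Scoy, Freeman, and Lynch [15] attains this factor, and Drori and Taylor [4] proved the matching lower bound. It is worse than the Chebyshev factor for quadratics, and parameters tuned for quadratics can fail to converge on other convex functions [7].

With constraints, the optimal orders are known. Salim et al. [12], following work on distributed optimization [6, 13], showed that order $\sqrt\kappa$ gradients and $\sqrt{\kappa\chi}$ products per digit of accuracy are necessary and sufficient. Li and Grigas [8] study directly accelerated methods and lower bounds for such problems. Ozaslan et al. [10, 11] design single-loop methods for (1.3) by Nevanlinna–Pick interpolation. To our knowledge, the optimal factor itself has not been determined for (1.1) or (1.3).

We determine it for all $\kappa>1$ and $\chi\ge1$, for deterministic methods in unrestricted dimension that use the sweeps defined in section 2. For (1.3), with one pair of products followed by one gradient in each sweep, two consequences stand out.

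- If $\sqrt\chi\le2-1/\sqrt\kappa$, the factor is $1-1/\sqrt\kappa$. The constraints cause no slowdown.
- If $\kappa,\chi\ge4$, the factor is $(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$, which is also optimal for quadratics. The nonlinearity causes no slowdown.

Section 2 describes the method and the class of its competitors. Section 3 proves convergence and gives the parameters. Section 4 proves the lower bounds. Section 5 combines them into the main result, Theorem 5.1, and section 6 concludes.

**Notation.** For $w=(x,y,z)$ we write $\|w\|^2=x^TAx+y^TPy+z^TDz$. The conjugate transpose of $F$ is $F^H$, and the Fenchel conjugate of $\psi$ is $\psi^*$. With a number $\rho\in(0,1)$ we always associate
$$r=\frac{1+\rho}{1-\rho},\qquad\omega=1-\rho^2,\qquad\delta=\frac{\nu}{r^2-1}.$$
Thus $\omega r=(1+\rho)^2$, $\omega/r=(1-\rho)^2$, and $r^2-1=4\rho/(1-\rho)^2$.

## 2. The nonlinear GSOR (NGSOR) method

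We first say which methods are compared. A *method* is a deterministic algorithm that knows $A,C,D,P,f,g,\chi,\nu$ and may compute anything from the information it has. It learns about $B$ and $\psi$ only through *sweeps*. Fix an integer $d\ge1$. A sweep consists of

1. $d$ pairs of products, each a product with $B$ followed by one with $B^T$, with adaptively chosen arguments; and
2. one evaluation of $\Psi$ and $\nabla\Psi$, whose result is delivered at the end of the sweep.

The sweep is *simultaneous* if the argument of $\Psi$ is chosen before the products, and *successive* if it is chosen after them. We label these cases $\varepsilon=0$ and $\varepsilon=1$. The iteration in [5] updates $y$ and $z$ from the same $x$, so its sweeps are simultaneous with $d=1$. No linearity, stationarity, or span condition is imposed on a method.

Our method retains the GSOR updates of $x$ and $y$ and changes the right-hand side of the third solve.

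**Algorithm 2.1 (NGSOR).** Choose $\varepsilon\in\{0,1\}$, $\omega=1-\rho^2\in(0,1)$, and $\tau,\theta>0$. Put $\gamma_1=\max\{0,1-\theta\}$ and $\gamma_2=\max\{0,1-1/\theta\}$. Set $x_k,y_k,z_k,u_k,v_k$ to zero for $k\le0$. For $k=0,1,\dots$, compute
$$
\begin{aligned}
\hat x_k&=A^{-1}(f-B^Ty_k-C^Tz_k),\\
x_{k+1}&=(1-\omega)x_k+\omega\hat x_k,\\
y_{k+1}&=y_k+\tau P^{-1}(Bx_{k+1}-g),\\
\bar x_k&=\hat x_k-\varepsilon(1+\rho)^{-2}A^{-1}B^T\big(y_{k+1}-(1+\rho^2)y_k+\rho^2y_{k-1}\big),\\
q_{k+1}&=Dz_k+\omega\theta(C\bar x_k-Dz_k)+\rho^2(Dz_k-Dz_{k-1}+v_{k-1}),\\
\xi_{k+1}&=q_{k+1}+\gamma_1u_k-\gamma_2v_k,\\
z_{k+1}&=\nabla\Psi(\xi_{k+1}),\qquad u_{k+1}=\xi_{k+1}-Dz_{k+1},\qquad v_{k+1}=q_{k+1}-Dz_{k+1}.
\end{aligned}
$$

The only new products with $B$ and $B^T$ in a step are $Bx_{k+1}$ and $B^Ty_{k+1}$. For $\varepsilon=0$, a step is a simultaneous sweep with $d=1$ and needs the same three block solves as GSOR. For $\varepsilon=1$, it is a successive sweep and needs one more solve with $A$.

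Because $1-\gamma_1=\theta(1-\gamma_2)$, the solution is a fixed point, with $\hat x=\bar x=x_\star$, $u_\star=Cx_\star-Dz_\star$, and $v_\star=\theta u_\star$. Moreover,
$$u_\star\in\partial\psi(z_\star),\qquad u_k\in\partial\psi(z_k)\quad(k\ge1).\tag{2.1}$$

## 3. Convergence analysis for NGSOR

We treat the iteration as a linear system in feedback with $\partial\psi$, as in [7, 10, 14]. Two lemmas are needed. For $N\ge1$, let $\lambda=N/(N+1)$. For formal power series $\mathbf a=\sum a_k\zeta^k$ and $\mathbf b=\sum b_k\zeta^k$ with real vector coefficients, define
$$\langle\mathbf a,\mathbf b\rangle_N=\sum_{k\le N}\lambda^{2k}a_k^Tb_k,\qquad\|\mathbf a\|_N^2=\langle\mathbf a,\mathbf a\rangle_N.$$

**Lemma 3.1.** *Let $F$ be a matrix function, analytic in $|\zeta|<1$, with real Taylor coefficients. Then $\|F\mathbf a\|_N\le\max_{|\zeta|=\lambda}\|F(\zeta)\|\,\|\mathbf a\|_N$. If also $F(0)=I$ and $F+F^H\succeq0$ in the disk, then*
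$$\langle\mathbf a,F\mathbf a\rangle_N\ge\frac{\|\mathbf a\|_N^2}{2N+1}.$$

*Proof.* Truncating $\mathbf a$ after degree $N$ changes none of these quantities. The first claim then follows from Parseval's identity on $|\zeta|=\lambda$. So does the second, because Harnack's inequality, applied to $\operatorname{Re}(p^HFp)$ for each complex vector $p$, gives $\frac12(F+F^H)\succeq\frac{1-\lambda}{1+\lambda}I$ on that circle. ∎

The next lemma is a form of the weighted off-by-one inequality of Lessard, Recht, and Packard [7].

**Lemma 3.2.** *Assume (2.1), and put $\mathbf u=\sum_{k\ge1}(u_k-u_\star)(\zeta/\rho)^k$ and $\mathbf z=\sum_{k\ge1}(z_k-z_\star)(\zeta/\rho)^k$. Let $M_i=1-\gamma_i\zeta/\rho$, where $\gamma_1,\gamma_2\in[0,\rho^2]$ and $\gamma_1\gamma_2=0$. Then $\langle M_1\mathbf u,M_2\mathbf z\rangle_N\ge0$.*

*Proof.* After translating and subtracting an affine function, we may assume $u_\star=z_\star=0$ and $\psi\ge\psi(0)=0$. Suppose $\gamma_1=0$, and read $z_0$ as $0$. The subgradient inequality gives $u_k^Tz_k\ge\psi(z_k)$ and $u_k^T(z_k-z_{k-1})\ge\psi(z_k)-\psi(z_{k-1})$. Hence
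$$u_k^T(z_k-\gamma_2z_{k-1})\ge\psi(z_k)-\gamma_2\psi(z_{k-1}).$$
Multiply by $(\lambda/\rho)^{2k}$ and sum over $1\le k\le N$. Each $\psi(z_k)$ with $k\ge1$ receives a nonnegative coefficient, since $\gamma_2\lambda^2\le\rho^2$. If $\gamma_2=0$, use instead $z_k\in\partial\psi^*(u_k)$ and $\psi^*\ge\psi^*(0)=0$. ∎

It is convenient to describe $\theta$ by a number $\sigma$, defined through
$$\frac1\theta=\frac\sigma r+(1-\sigma)r.\tag{3.1}$$
As $\theta$ increases from $1/r$ to $r$, $\sigma$ increases from $0$ to $1$. We shall use the following values.

| $\theta$ | $\omega$ | $1$ | $1/\omega$ | $r/\kappa$ |
|---|---|---|---|---|
| $\sigma$ | $(2+\rho)/4$ | $r/(r+1)$ | $r^2\rho(2-\rho)/(r^2-1)$ | $1-\delta$ |

**Theorem 3.3.** *Assume (1.2), and suppose that*
$$\omega\le\theta\le\frac1\omega,\qquad\sigma+\delta\le1,\qquad\frac{\sigma r^{-2}+\delta}{\sigma+\varepsilon\delta}\le\frac\tau r\le\frac1\chi\Big(1-\frac{(1-\varepsilon)\delta}{1-\sigma}\Big).\tag{3.2}$$
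*Then the iterates $w_k=(x_k,y_k,z_k)$ of NGSOR satisfy*
$$\|w_k-w_\star\|\le K(k+1)^6\rho^k\|w_\star\|,$$
*where $K$ depends only on $\nu$, $\chi$, and the parameters.*

*Proof.* Multiply the $x$-variables by $A^{1/2}$, $y$ by $P^{1/2}$, $z$ by $D^{1/2}$, and $q,\xi,u,v$ by $D^{-1/2}$. We may then assume that $A$, $P$, $D$ are identities, $I\preceq BB^T\preceq\chi I$, and $CC^T\preceq\nu I$. Since $\omega>1/r$, we have $0<\sigma<1$.

Let $T=(\tau/r)B^TB$. By (3.2), every nonzero eigenvalue $t$ of $T$ satisfies
$$r^{-2}<t\le1,\qquad\sigma(t-r^{-2})\ge\delta(1-\varepsilon t),\qquad(1-\sigma)(1-t)\ge\delta(1-\varepsilon t).\tag{3.3}$$

*Step 1: the error equations.* From now on each variable denotes its difference from the fixed point, and $K$ may change from line to line. The algorithm gives $\hat x_k=-B^Ty_k-C^Tz_k$ and
$$
\begin{aligned}
&y_{k+1}-(1+\rho^2)y_k+\rho^2y_{k-1}=\omega\tau B\hat x_k,\qquad\bar x_k=(I-\varepsilon T)\hat x_k&&(k\ge1),\\
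&v_{k+1}-\rho^2v_{k-1}+z_{k+1}-(1+\rho^2-\omega\theta)z_k+\rho^2z_{k-1}=\omega\theta C\bar x_k&&(k\ge0),\\
&u_{k+1}-\gamma_1u_k=v_{k+1}-\gamma_2v_k&&(k\ge0).
\end{aligned}
$$
Form $\mathbf y=\sum_{k\ge1}y_k(\zeta/\rho)^k$, and likewise for the other errors. With $\ell(\zeta)=(1-\zeta/\rho)(1-\rho\zeta)$, we obtain
$$\big(\ell I+\tfrac{\omega\tau}\rho\zeta BB^T\big)\mathbf y=-\tfrac{\omega\tau}\rho\zeta BC^T\mathbf z+\pi_1,\tag{3.4}$$
$$(1-\zeta^2)\mathbf v+\big(\ell+\tfrac{\omega\theta}\rho\zeta\big)\mathbf z=-\tfrac{\omega\theta}\rho\zeta\,C(I-\varepsilon T)(B^T\mathbf y+C^T\mathbf z)+\pi_2,\tag{3.5}$$
$$M_1\mathbf u=M_2\mathbf v+\pi_3.\tag{3.6}$$
Here the $\pi_i$ are polynomials of degree at most two. They involve only $y_1$ and errors of index at most zero, so their coefficients are bounded by $K\|w_\star\|$.

Put $\ell_t=\ell+(\omega r/\rho)t\zeta$. This has the form $1+a\zeta+\zeta^2$, where $a$ increases from $-2$ to $2$ as $t$ increases from $r^{-2}$ to $1$. For such $t$ both zeros lie on the unit circle. The matrix on the left of (3.4) therefore has an inverse of norm at most $(1-|\zeta|)^{-2}$ in the disk.

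Eliminating $\mathbf y$ and $\mathbf v$ gives
$$M_1\mathbf u+FM_2\mathbf z=\mathbf e,\qquad\|\mathbf e(\zeta)\|\le K(1-|\zeta|)^{-3}\|w_\star\|,\tag{3.7}$$
where $\mathbf e$ and $F$ are analytic in the disk, and
$$F=F_0I+\frac1\nu CG_TC^T,\qquad F_0=\frac{\ell+\omega\theta\zeta/\rho}{1-\zeta^2},\qquad G_t=\frac{\nu\omega\theta\zeta}{\rho(1-\zeta^2)}(1-\varepsilon t)\frac{\ell}{\ell_t}.$$
The matrix $G_T$ is defined by the spectral decomposition of $T$, with $\ell/\ell_0=1$. Note that $F(0)=I$.

*Step 2: $F+F^H\succeq0$.* Let $s=(1-\zeta)/(1+\zeta)$, so that $\operatorname{Re}s>0$. The function $F_0$ is a linear combination of $s$ and $1/s$. It equals $1$ at $s=1$ and $\theta$ at $s=1/r$. By (3.1),
$$F_0=\theta r\Big(\frac{\sigma}{r^2s}+(1-\sigma)s\Big),$$
and so $\operatorname{Re}F_0\ge0$. The identities
$$\ell=\frac{(1+\zeta)^2(s^2-r^{-2})}{1-r^{-2}},\qquad\frac{\omega r}\rho\zeta=\frac{(1+\zeta)^2(1-s^2)}{1-r^{-2}}$$
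give
$$G_t=\theta r\delta(1-\varepsilon t)\,\frac{(1-s^2)(s^2-r^{-2})}{s\,[(1-t)s^2+t-r^{-2}]}.$$
For $r^{-2}<t<1$, write $\delta_t=\delta(1-\varepsilon t)$ and expand in partial fractions:
$$\frac{F_0+G_t}{\theta r}=\Big(\sigma-\frac{\delta_t}{t-r^{-2}}\Big)\frac1{r^2s}+\Big(1-\sigma-\frac{\delta_t}{1-t}\Big)s+\frac{\delta_t\,t(1-r^{-2})^2}{(t-r^{-2})(1-t)}\cdot\frac1{(1-t)s+(t-r^{-2})/s}.$$
By (3.3), all three terms have nonnegative real part.

Two eigenvalues remain. The value $t=1$ can occur only if $\varepsilon=1$, and then $G_t=0$. For $t=0$,
$$\frac{F_0+G_0}{\theta r}=\frac{\sigma r^{-2}+\delta}s+(1-\sigma-\delta)s.$$
Thus $\operatorname{Re}(F_0+G_t)\ge0$ for every eigenvalue $t$ of $T$. The claim now follows from
$$F=F_0\big(I-\tfrac1\nu CC^T\big)+\tfrac1\nu C(F_0I+G_T)C^T.$$

*Step 3: the estimate.* The first condition in (3.2) says that $\gamma_1,\gamma_2\le\rho^2$. Take the inner product of (3.7) with $M_2\mathbf z$. Lemmas 3.1 and 3.2 give
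$$\|M_2\mathbf z\|_N\le(2N+1)\|\mathbf e\|_N\le K(N+1)^4\|w_\star\|.$$
Since $|M_2|\ge1-\rho$ in the disk, a bound of the same form holds for $\|\mathbf z\|_N$. Then (3.4) gives $\|\mathbf y\|_N\le K(N+1)^6\|w_\star\|$.

As $\lambda^N\ge1/3$, the errors $y_N$, $z_N$, and $\hat x_N$ are bounded by $K(N+1)^6\rho^N\|w_\star\|$. The recurrence $x_{k+1}=\rho^2x_k+\omega\hat x_k$ gives the same bound for $x_N$. ∎

We now define the two factors that will prove to be optimal. For simultaneous sweeps, let $\rho_0(\kappa,\chi)$ be a solution $\rho\in(0,1)$ of
$$1-\frac\chi{r^2}=\delta\Big(\frac\chi\sigma+\frac1{1-\sigma}\Big),\qquad\sigma=\max\Big\{\frac{\sqrt\chi}{1+\sqrt\chi},\ \frac{2+\rho}4\Big\}.\tag{3.8}$$
A solution exists because the left side is the smaller as $r\downarrow\sqrt\chi$ and the larger as $r\to\infty$. Every solution has $r>\sqrt\chi$. Our upper and lower bounds hold for every solution, so they also show that it is unique.

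For successive sweeps, let
$$\rho_1(\kappa,\chi)=\max\{\rho_a,\rho_b,\rho_c\},\qquad\rho_a=1-\frac1{\sqrt\kappa},\qquad\rho_b=\frac{\sqrt{\kappa\chi}-1}{\sqrt{\kappa\chi}+1},\tag{3.9}$$
where $\rho_c\in[0,1)$ solves
$$\rho(2-\rho)(r^2-\chi)=(\kappa-1)(\chi-1),\qquad r\ge\sqrt\chi.\tag{3.10}$$
The left side increases from $0$ to $\infty$ on this range, so $\rho_c$ is well defined.

**Theorem 3.4.** *Conditions (3.2) hold with $\rho=\rho_\varepsilon(\kappa,\chi)$, $\omega=1-\rho^2$, and the following parameters.*

- *For $\varepsilon=0$: $\theta$ is given by (3.1) with $\sigma$ from (3.8), and $\tau=1/r+r\delta/\sigma$.*
- *For $\varepsilon=1$: $\theta=\min\{r/\kappa,\,1/\omega\}$ and $\tau=r/\chi$.*

*Proof.* Let $\varepsilon=0$. As $r>\sqrt\chi$, we have $(2+\rho)/4\le\sigma\le r/(r+1)$, so $\omega\le\theta\le1$. Equation (3.8) gives $\delta<1-\sigma$ and shows that both bounds on $\tau/r$ hold with equality.

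Let $\varepsilon=1$. The inequality $\rho\ge\rho_a$ is equivalent to $r/\kappa\ge\omega$, so $\omega\le\theta\le1/\omega$. From $\theta\le r/\kappa$ we get $\sigma+\delta\le1$. It remains to check that
$$\chi(\sigma r^{-2}+\delta)\le\sigma+\delta.$$
If $\theta=r/\kappa$, this reads $\kappa\chi\le r^2$, which holds because $\rho\ge\rho_b$. If $\theta=1/\omega$, it reads $\nu(\chi-1)\le\rho(2-\rho)(r^2-\chi)$, which holds because $\rho\ge\rho_c$. ∎

**Remark 3.5.** Sweeps with $d>1$ are handled by a Chebyshev inner iteration, as in [12, 13]. Put
$$\beta=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad\chi_d=\Big(\frac{1+\beta^d}{1-\beta^d}\Big)^2,\tag{3.11}$$
so that $\chi_1=\chi$. The Chebyshev residual polynomial of degree $d$ for $[1,\chi]$ is bounded there by $2\beta^d/(1+\beta^{2d})$. It yields a polynomial $p$ of degree less than $d$ with $1\le tp(t)\le\chi_d$ on $[1,\chi]$.

Replace $P^{-1}$ in the algorithm by $p(P^{-1}BA^{-1}B^T)P^{-1}$. A step then uses at most $d$ pairs of products, and (1.2) holds with $\chi_d$ in place of $\chi$. The norm of $y$ changes by a factor bounded in terms of $\chi$.

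## 4. Lower bounds for arbitrary methods

We construct problems of the form (1.3) in which each sweep uncovers one more term of a geometrically decaying solution. Let
$$t(\zeta)=\tfrac14(2-\zeta-\zeta^{-1}),$$
which ranges over $[0,1]$ on the unit circle. Let $J(\chi)$ be the doubly infinite tridiagonal Toeplitz matrix with symbol $1+(\chi-1)t(\zeta)$. Its spectrum lies in $[1,\chi]$. The first lemma lets us treat all values of $d$ together.

**Lemma 4.1.** *Let $(b_k)_{k\in\mathbb Z}$ have Gram matrix $J(\chi_d)$ in a real Hilbert space $\mathcal H$. In a larger Hilbert space there are vectors $(\hat b_j)_{j\in\mathbb Z}$ with Gram matrix $J(\chi)$ such that*

1. *the projection of $\hat b_j$ onto $\mathcal H$ is a multiple of $b_{j/d}$ if $d\mid j$, and is zero otherwise;*
2. *$b_k\in\operatorname{span}\{\hat b_j:|j-kd|<d\}$.*

*Proof.* In another Hilbert space, take vectors $p_j$ with Gram matrix $J(\chi)$. Let $Q$ project orthogonally onto the closed span of those with $d\nmid j$. The Gram matrix of the vectors $(I-Q)p_{kd}$ is a Schur complement of $J(\chi)$. Its inverse is the submatrix of $J(\chi)^{-1}$ indexed by $d\mathbb Z$.

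The symbol of $J(\chi)$ is proportional to $(1-\beta\zeta)(1-\beta/\zeta)$, so the entries of $J(\chi)^{-1}$ are proportional to $\beta^{|i-j|}$. Passing to $d\mathbb Z$ replaces $\beta$ by $\beta^d$. The Schur complement is therefore $\alpha^2J(\chi_d)$ for some $\alpha>0$.

Put $\hat b_j=p_j\oplus0$ for $d\nmid j$, and $\hat b_{kd}=Qp_{kd}\oplus\alpha b_k$. These vectors have Gram matrix $J(\chi)$ and satisfy (1). Because $J(\chi)$ is tridiagonal, $Qp_{kd}$ involves only the $p_j$ with $0<|j-kd|<d$. This gives (2). ∎

Call $\rho$ a *lower factor* for a type of sweep if there is $K>0$ with the following property. For every method using such sweeps and every $k\ge0$, some problem (1.3) with $w_\star\ne0$ makes the output $x^{(k)}$ after $k$ sweeps satisfy
$$\|x^{(k)}-x_\star\|\le K\rho^k\|w_\star\|\quad\text{only if equality holds; that is,}\quad\|x^{(k)}-x_\star\|\ge K\rho^k\|w_\star\|.$$
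For a given $\rho$, we use the two points
$$t_-=t(\rho)=-\frac1{r^2-1},\qquad t_+=\frac{2-\rho}4=\frac{(1-\rho)^{-2}-1}{r^2-1},$$
and we write $S_b(t)=1+(\chi_d-1)t$.

The objective in the next lemma is a smoothed maximum of affine functions, as in the unconstrained lower bounds of Drori [3] and Drori and Taylor [4]. Here it is coupled to a second chain formed by the constraints. The last step is the resisting-oracle argument of Nemirovsky and Yudin [9].

**Lemma 4.2.** *Let $0<\rho<1$. Let $S_c$ be a nondecreasing affine function with $S_c(t_+)>0$, and let $E(\zeta)=E_{-1}\zeta^{-1}+E_0+E_1\zeta$ have real coefficients. Assume that*
$$|E(\zeta)|^2\le S_b(t(\zeta))\,S_c(t(\zeta))\qquad(|\zeta|=1).\tag{4.1}$$
*Assume also that there are $\eta\in\mathbb R$ and $\mu\in\{-1,1/\kappa\}$ with*
$$\eta S_b(t_-)=E(1/\rho),\qquad S_c(t_+)=\nu\mu\Sigma,\quad\text{where }\Sigma=S_c(t_-)-\eta E(\rho).\tag{4.2}$$
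*Then $\rho$ is a lower factor for simultaneous sweeps. If $E_{-1}=0$, it is also a lower factor for successive sweeps.*

*Proof. Step 1: the solution.* By (4.1), the block Toeplitz matrix with diagonal symbols $S_b(t(\zeta))$, $S_c(t(\zeta))$ and off-diagonal symbol $E$ is positive semidefinite. Hence there are vectors $b_i,c_i$ $(i\in\mathbb Z)$ in a real Hilbert space with
$$\sum_j\langle b_i,b_{i+j}\rangle\zeta^j=S_b(t(\zeta)),\qquad\sum_j\langle c_i,c_{i+j}\rangle\zeta^j=S_c(t(\zeta)),\qquad\sum_j\langle c_i,b_{i+j}\rangle\zeta^j=E(\zeta).$$
Vectors whose indices differ by more than one are orthogonal. Also,
$$\langle c_i,c_{i+1}\rangle\le0,\qquad\|c_i\|^2+\rho\langle c_i,c_{i+1}\rangle=S_c(t_+).\tag{4.3}$$
Define
$$x_\star=\mu\sum_{i\ge0}\rho^i(c_i-\eta b_i),\qquad a_l=\sum_{i=0}^l\rho^ic_i\quad(0\le l\le\infty).$$
By (4.2),
$$\langle b_i,x_\star\rangle=0,\qquad\nu\langle c_i,x_\star\rangle=\rho^iS_c(t_+)\qquad(i\ge1).\tag{4.4}$$

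*Step 2: a finite problem.* Fix the number $k$ of sweeps, and put $j_l=(l+1)d-1$. Take $\hat b_j$ from Lemma 4.1. By part (2) of that lemma and $J(\chi)\succeq I$, we can write $\sum_{i\ge0}\rho^ib_i=\sum_{j>-d}h_j\hat b_j$ with square-summable coefficients $h_j$.

Let $B_0$ have the rows $\hat b_j$ for $-d<j\le j_k$, followed by the row
$$\Big(\sum_{j>j_k}h_j^2\Big)^{-1/2}\sum_{j>j_k}h_j\hat b_j,$$
which is omitted if these coefficients all vanish. We regard $B_0$ as a map from the finite-dimensional space $\mathcal X$ spanned by its rows and $a_0,\dots,a_k,a_\infty$ to a coordinate space $\mathcal Y$. Note that $x_\star\in\mathcal X$.

The matrix $B_0B_0^T$ is a compression of $J(\chi)$, so $I\preceq B_0B_0^T\preceq\chi I$. There is a vector $\bar y$, with norm independent of $k$, such that $B_0^T\bar y=\sum_{i\ge0}\rho^ib_i$. By (4.4) and Lemma 4.1(1), $g_0=B_0x_\star$ vanishes outside the coordinate $j=0$.

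Let $\mathcal C=\operatorname{conv}\{a_0,\dots,a_k,a_\infty\}$, and define on $\mathcal X$
$$H(x)=\max_{a\in\mathcal C}\Big\{\langle a,x-x_\star\rangle-\frac1{2\nu}\|a-a_\infty\|^2\Big\}.$$
This function is convex, and $\nabla H(x)$ is the projection of $a_\infty+\nu(x-x_\star)$ onto $\mathcal C$. Hence $\nabla H$ is $\nu$-Lipschitz and $\nabla H(x_\star)=a_\infty$. Put
$$\phi_0(x)=\tfrac12\|x\|^2+H(x)\ \text{ if }\mu=-1,\qquad\phi_0(x)=\tfrac\kappa2\|x\|^2-H(x)\ \text{ if }\mu=1/\kappa.\tag{4.5}$$
In both cases $\phi_0$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, and $\nabla\phi_0(x_\star)=\pm\eta B_0^T\bar y$. Thus $x_\star$ minimizes $\phi_0$ subject to $B_0x=g_0$. The other components of the solution are $y_\star=\mp\eta\bar y$ and $z_\star=(\nabla\phi_0(x_\star)-x_\star)/\sqrt\nu$. In particular, $\|w_\star\|$ does not depend on $k$.

*Step 3: what a gradient reveals.* We claim that, for $0\le l\le k$,
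$$x\perp c_j\text{ for all }j>l\quad\Longrightarrow\quad\nabla H(x)\in\operatorname{conv}\{a_0,\dots,a_l\}.\tag{4.6}$$
Put $p=a_\infty+\nu(x-x_\star)$. For $0\le i\le l<j$, (4.3) and (4.4) give
$$\langle c_j,p-a_i\rangle=\sum_{i'>i}\rho^{i'}\langle c_j,c_{i'}\rangle-\rho^jS_c(t_+)\le0.\tag{4.7}$$
Indeed, the terms $i'=j$ and $i'=j+1$ sum to $\rho^jS_c(t_+)$, and the term $i'=j-1$, if present, is nonpositive.

Let $a$ be the projection of $p$ onto $\operatorname{conv}\{a_0,\dots,a_l\}$. Averaging (4.7) gives $\langle c_j,p-a\rangle\le0$ for $j>l$. Hence, for $l<l'\le\infty$,
$$\langle a_{l'}-a,p-a\rangle=\langle a_l-a,p-a\rangle+\sum_{l<j\le l'}\rho^j\langle c_j,p-a\rangle\le0.$$
So $a$ is also the projection of $p$ onto $\mathcal C$, which proves (4.6).

*Step 4: what a sweep reveals.* Let $\mathcal X(l,j)$ be the span of $c_0,\dots,c_l$ and the $\hat b_i$ with $-d<i\le j$. Let $\mathcal Y(j)$ be the span of the coordinate vectors with index at most $j$. For $0\le l<k$ and $j_l\le j<j_{l+1}$, every $\hat b_i$ with $i>j+1$ is orthogonal to $\mathcal X(l,j)$. Therefore
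$$B_0\mathcal X(l,j)\subseteq\mathcal Y(j+1),\qquad B_0^T\mathcal Y(j+1)\subseteq\mathcal X(l,j+1).$$
The $d$ pairs of products in sweep $l+1$ thus lead from $\mathcal X(l,j_l)$ and $\mathcal Y(j_l)$ to $\mathcal X(l,j_{l+1})$ and $\mathcal Y(j_{l+1})$.

The space $\mathcal X(l,j_l)$ is orthogonal to $c_j$ for $j>l+1$. If $E_{-1}=0$, so is $\mathcal X(l,j_{l+1})$. By (4.6), the gradient delivered at the end of the sweep lies in $\mathcal X(l+1,j_{l+1})$, for each type of sweep named in the lemma.

We have obtained two increasing chains of subspaces, starting from $\mathcal X(0,j_0)$ and $\mathcal Y(j_0)\ni g_0$. If every argument lies in the current member of its chain, then every answer lies in the next one.

*Step 5: arbitrary arguments.* For linear isometries $U:\mathcal X\to\mathbb R^n$ and $V:\mathcal Y\to\mathbb R^m$, define a problem in $x=(x',x'')\in\mathbb R^{n+m}$ by
$$Bx=VB_0U^Tx'+(I-VV^T)x'',\qquad g=Vg_0,$$
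and by (4.5) with $H(U^Tx')$ in place of $H(x)$. Then $I\preceq BB^T\preceq\chi I$, the minimizer is $(Ux_\star,0)$, and $\|w_\star\|$ is unchanged. Let $n$ and $m$ exceed $\dim\mathcal X$ and $\dim\mathcal Y$ by $(2d+1)k+1$.

Run the method while defining $U$ and $V$ only on the current members of the two chains. When a chain grows, map the new orthogonal directions to directions orthogonal to the existing range and to the corresponding components of all vectors submitted so far. The dimensions leave room for this.

For each submitted vector, $U^Tx'$ and $V^Tx''$, or $V^Ty$, are then determined at the time of submission and lie in the current members. By Step 4, each answer is determined once the relevant chain has grown by one member. All answers are therefore consistent with the final $U$ and $V$.

Treat the output $x^{(k)}=(x',x'')$ as a last submitted vector, and complete $U$ and $V$ in the same way. Then $U^Tx'\in\mathcal X(k,j_k)$, which is orthogonal to $c_{k+2}$. By (4.4), the error is at least
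$$\|U^Tx'-x_\star\|\ge\frac{\langle c_{k+2},x_\star\rangle}{\|c_0\|}=\frac{S_c(t_+)}{\nu\|c_0\|}\,\rho^{k+2}.$$
Since $\|w_\star\|$ is independent of $k$, the lemma follows. ∎

**Theorem 4.3.** *For all $\kappa>1$, $\chi\ge1$, $d\ge1$, and $\varepsilon\in\{0,1\}$, the number $\rho_\varepsilon(\kappa,\chi_d)$ is a lower factor for sweeps of type $\varepsilon$.*

*Proof.* We apply Lemma 4.2 four times, writing $\chi$ for $\chi_d$. When $r^2>\chi$, we have $S_b(t_-)=(r^2-\chi)/(r^2-1)>0$. Then $\eta$ is determined, and
$$\Sigma=S_c(t_-)-\frac{E(\rho)E(1/\rho)}{S_b(t_-)}.$$

*Case I: $\rho=\rho_0$.* With $\sigma$ from (3.8), let $\alpha=\sqrt\chi(1-\sigma)/\sigma\in(0,1]$. Take
$$\mu=-1,\qquad S_c(t)=\alpha^2(1-t)+t,\qquad E=\sqrt\chi\,t-\alpha(1-t),$$
where $t=t(\zeta)$ in $E$. Then $S_bS_c-E^2=(1+\alpha\sqrt\chi)^2\,t(1-t)$, which proves (4.1).

Let $\Gamma=\chi/\sigma+1/(1-\sigma)$, so that $1+\alpha\sqrt\chi=(1-\sigma)\Gamma$. Using (3.8),
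$$-\nu\Sigma=\frac{\nu r^2(1+\alpha\sqrt\chi)^2}{(r^2-1)(r^2-\chi)}=(1-\sigma)^2\Gamma=S_c(1-\sigma).$$
Either $1-\sigma=t_+$, or $\alpha=1$ and $S_c$ is constant. In both cases (4.2) holds. This settles $\varepsilon=0$. The remaining cases have $E_{-1}=0$.

*Case II: $\rho=\rho_a$.* Take $\mu=-1$, $S_c(t)=t$, $E=0$, and $\eta=0$. Since $\kappa=(1-\rho)^{-2}$, we have $-\nu\Sigma=\nu/(r^2-1)=t_+$. This case recovers the factor of [4].

*Case III: $\rho=\rho_b$.* Take $\mu=1/\kappa$, $S_c=1$, and $E(\zeta)=\frac12\sqrt\chi(1-\zeta)$. Then $E(\zeta)E(1/\zeta)=\chi t(\zeta)$, and $\chi t\le S_b(t)$ on $[0,1]$. Since $r^2=\kappa\chi$,
$$\Sigma=1+\frac\chi{r^2-\chi}=\frac\kappa\nu,$$
as required.

*Case IV: $\rho=\rho_c$.* We may assume $\chi>1$, since otherwise $\rho_c=0$. Keep $\mu$ and $E$ from Case III. Let $S_c$ be the tangent to $t\mapsto\chi t/S_b(t)$ at $t_0=\kappa t_+-\nu t_->0$. That function is increasing and concave on $[0,\infty)$. Hence $S_c$ is increasing, $S_c(t_+)>0$, and (4.1) holds.

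As $S_c$ is affine and $\kappa-\nu=1$, we have $\kappa S_c(t_+)-\nu S_c(t_-)=S_c(t_0)$. Condition (4.2) therefore becomes $S_c(t_0)=\nu\chi/(r^2-\chi)$, or equivalently
$$\frac\nu{t_0}+\nu(\chi-1)=r^2-\chi.\tag{4.8}$$
Put $a=(1-\rho)^2$. Then $t_0=(\kappa-a)/(a(r^2-1))$, and (3.10) reads $\nu(\chi-1)=(1-a)(r^2-\chi)$. Adding $\nu(r^2-\chi)$ to both sides gives $\nu(r^2-1)=(\kappa-a)(r^2-\chi)$. Hence $\nu/t_0=a(r^2-\chi)$, and (4.8) follows.

The factor $\rho_1$ equals one of $\rho_a,\rho_b,\rho_c$, so the proof is complete. ∎

## 5. The optimal convergence factor

Let $\mathcal E_k$ be the infimum, over all methods, of the supremum of $\|x^{(k)}-x_\star\|_A/\|w_\star\|$. The supremum runs over all problems (1.1)–(1.2) with $w_\star\ne0$, of any finite dimension.

**Theorem 5.1.** *Let $\kappa>1$, $\chi\ge1$, and $d\ge1$. Consider deterministic methods that use simultaneous $(\varepsilon=0)$ or successive $(\varepsilon=1)$ sweeps. Let $\rho=\rho_\varepsilon(\kappa,\chi_d)$ be given by (3.8)–(3.11). There are positive constants $K_1,K_2$, depending only on $\kappa,\chi,d$, such that*
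$$K_1\rho^k\le\mathcal E_k\le K_2(k+1)^6\rho^k\qquad(k\ge0).$$
*In particular, $\mathcal E_k^{1/k}\to\rho$. The upper bound is achieved by NGSOR, with the inner iteration of Remark 3.5 and the parameters of Theorem 3.4 for $\chi_d$. The same statements hold for the subclass (1.3).*

*Proof.* Combine Theorems 3.3, 3.4, and 4.3 with Remark 3.5. The problems constructed in section 4 belong to (1.3). ∎

In the following remarks $d=1$ unless stated otherwise.

**Remark 5.2 (successive sweeps).** The value of $r$ belonging to $\rho_a$ is $2\sqrt\kappa-1$, so $\rho_a\ge\rho_b$ exactly when $\sqrt\chi\le2-1/\sqrt\kappa$. Substituting $r^2=\kappa\chi$ into (3.10) shows that $\rho_c>\rho_b$ exactly when $\sqrt\kappa<2-1/\sqrt\chi$. The two conditions cannot hold together, because $a+1/a\ge2$ for $a>0$. This gives the following regimes.

| Range | Optimal factor |
|---|---|
| $\sqrt\chi\le2-1/\sqrt\kappa$ | $1-1/\sqrt\kappa$ |
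| $\sqrt\kappa<2-1/\sqrt\chi$ | the root $\rho_c$ of (3.10) |
| otherwise, including all $\kappa,\chi\ge4$ | $(\sqrt{\kappa\chi}-1)/(\sqrt{\kappa\chi}+1)$ |

The second regime requires $\kappa<4$, which proves the formula in the abstract. In the third regime the parameters are
$$\omega=\frac{4\sqrt{\kappa\chi}}{(1+\sqrt{\kappa\chi})^2},\qquad\tau=\sqrt{\kappa/\chi},\qquad\theta=\sqrt{\chi/\kappa}.$$

**Remark 5.3 (simultaneous sweeps).** If $\chi\ge9$, then $\sigma=\sqrt\chi/(1+\sqrt\chi)$, and (3.8) reduces to
$$r+\frac{\sqrt\chi}r=\sqrt\kappa\,(1+\sqrt\chi),\qquad r>\sqrt\chi.$$
If $\chi=1$, it gives $\omega=\theta=3/(1+\sqrt{1+3\kappa})$. For the constants $\chi=1$ and $\nu=0.175$ of the liquid crystal example in [5], the optimal factors of the class are $\rho_0\approx0.202$ and $\rho_1\approx0.077$.

**Remark 5.4 (quadratic objectives).** When $S_c$ is constant, (4.7) is an equality. The convex hulls in Lemma 4.2 can then be replaced by affine hulls, which makes $\phi$ quadratic. This applies in Case III, and in Case I when $\chi\ge9$. Consequently, in the third regime of Remark 5.2, and for simultaneous sweeps with $\chi\ge9$, general objectives have the same optimal factor as quadratic ones.

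**Remark 5.5 (products versus gradients).** Theorem 5.1 shows that the Chebyshev inner iteration is an optimal way to spend $d$ pairs of products per gradient. With successive sweeps, the unconstrained factor $1-1/\sqrt\kappa$ is attainable if and only if $\sqrt{\chi_d}\le2-1/\sqrt\kappa$. As $\kappa,\chi\to\infty$, the smallest such $d$ is asymptotic to $\frac12(\ln3)\sqrt\chi$.

**Remark 5.6 (distributed optimization).** The upper bound for (1.3) extends to rank-deficient $B$ if $g\in\operatorname{range}(B)$ and the nonzero eigenvalues of $BB^T$ lie in $[1,\chi]$. One simply restricts $y$ to $\operatorname{range}(B)$. For consensus constraints, take $B=W^{1/2}$ and $g=0$, where $W$ is a suitably scaled gossip matrix. Storing $B^Ty_k$ in place of $y_k$ gives a decentralized method with factor at most $\rho_1(\kappa,\chi)$ that uses one local gradient and one communication round per step. Our hard objectives need not be separable, so we make no optimality claim for that smaller class.

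## 6. Conclusions

For double saddle-point problems with a convex nonlinearity and known bounds (1.2), we found the optimal worst-case convergence factor of deterministic methods that use simultaneous or successive sweeps. A modification of the third GSOR update attains it with three explicitly determined parameters. The result also gives the exact factor, for these sweeps, of smooth strongly convex minimization under linear equality constraints.

The optimality concerns the whole class in unrestricted dimension, and a particular linear system may be solved faster by a Krylov method. We have not tested NGSOR numerically. It remains open whether the factor $(k+1)^6$ can be removed and whether randomized methods obey the same lower bounds.
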